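# The Cooperative Estimation of Distribution Algorithm Can Take Doubly Exponential Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vo, Panait, and Luke derived the Cooperative Estimation of Distribution Algorithm (CEDA) from a coevolutionary model that converges to the optimum when given enough collaborators. We ask how much of this guarantee the algorithm retains, assuming $n$ binary genes, binary tournaments, a uniform start, and exact arithmetic. CEDA converges almost surely on every weakly monotone function with a unique optimum. But consider LeadingOnesBlocks with a fixed block size of at least two, where the model needs $O(\log\log n)$ generations. With learning rate $\alpha=1$ and any polynomial number of collaborators, CEDA needs $2^{2^{\Omega(n)}}$ generations with high probability. On a variant of this function, the bound holds for up to $2^{cn/\log n}$ collaborators, for some $c>0$. For a fixed number of collaborators, we prove a matching doubly exponential upper bound for all such monotone functions. We also show that the logarithm of the runtime on LeadingOnesBlocks is then $\Theta(\alpha n+\log n)$ for $n^{-2}\le\alpha\le1/2$.

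**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

**General Terms:** Theory, Algorithms

**Keywords:** Cooperative Coevolution, Estimation of Distribution Algorithms, Genetic Drift, Runtime Analysis

## 1. INTRODUCTION

We measure the distance between a model of cooperative coevolution and the algorithm that was built to imitate it. Vo, Panait, and Luke [13] observed that the Evolutionary Game Theory (EGT) model of Cooperative Coevolutionary Algorithms (CCEAs) is itself a univariate Estimation of Distribution Algorithm (EDA). They proved that the model finds a unique optimum with any desired probability, provided that each allele is scored by the expected best of sufficiently many collaborations. Replacing this expectation by one sample gave them an implementable algorithm, CEDA.

In their experiments CEDA stalled on LeadingOnesBlocks. They named two remedies, more collaborators and a smaller learning rate, and adopted the second. One might hope to strengthen their theorem to cover CEDA itself, with a moderate number of collaborators and a useful time bound, at least on problems without deception.

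Convergence does carry over to such problems, but no useful time bound does. At the model's own learning rate, CEDA with polynomially many collaborators takes doubly exponential time on LeadingOnesBlocks, far longer than enumerating the search space. With a fixed number of collaborators, lowering the learning rate gives polynomial time only once the rate is $O((\log n)/n)$.

We first review the model and the relevant theory of EDAs. We then define CEDA and compare it with the model. Formal statements and proofs follow the conclusion.

## 2. COOPERATIVE COEVOLUTION

A CCEA [11] assigns each component of a solution to its own population, and scores an individual by joining it with collaborators from the other populations. Scoring by average reward can favor broad suboptimal peaks, a pathology that Wiegand [14] called relative overgeneralization. Scoring by the best of $N$ collaborations counteracts this. Panait, Tuyls, and Luke [10] and Panait [9] proved convergence guarantees for infinite-population models with large $N$, and [13] treats any number of populations. These guarantees concern exact expected scores. Runtime bounds are known for other kinds of CCEA: Jansen and Wiegand [7] analyzed an elitist one on functions built from LeadingOnesBlocks.

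### 2.1 The Infinite Population Model

We maximize $f:\{0,1\}^n\to\mathbb R$, with one population per gene. Let $x_g$ be the proportion, or *frequency*, of allele 1 in gene $g$. Let $F_{g,a}$ be the best fitness among $N$ independent individuals in which gene $g$ is fixed to $a$ and the other genes are drawn independently from their frequencies.

The model gives allele $a$ the score $\mathrm E[F_{g,a}]$. Tournament selection of size two then maps $x_g$ to $1-(1-x_g)^2$ if allele 1 scores higher, and to $x_g^2$ if it scores lower. A tie leaves $x_g$ unchanged [13, Equation 4].

**DEFINITION 1.** *We call $f$ monotone if changing a 0 to a 1 never lowers $f$, and $1^n$ is its unique maximum. It has width at most $b$ if every other string can be strictly improved by changing at most $b$ zeros to ones.*

Monotone functions are trivial for the model. While all frequencies are positive, allele 1 has the strictly higher score in every gene, whatever $N$ is. From $x_g(0)=1/2$ we get $x_g(t)=1-2^{-2^t}$. The optimum therefore has probability at least $1-1/n$ after $\log_2\log_2n+O(1)$ generations.

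## 3. GENETIC DRIFT IN UNIVARIATE ESTIMATION OF DISTRIBUTION ALGORITHMS

In an EDA that learns from samples, a frequency moves even when its gene has no effect on fitness. Friedrich, Kötzing, and Krejca [6] studied this genetic drift for a general class of EDAs. Doerr and Zheng [4] determined how fast it acts in the standard ones, and extended their lower bounds on drift times to genes that weakly prefer one allele. Rastegar [12] used submartingale arguments to bound the probability of convergence to the optimum.

Exponential lower bounds for EDAs are also known. For example, Lehre and Nguyen [8] showed that under low selective pressure the Univariate Marginal Distribution Algorithm needs time exponential in its parent population size on LeadingOnes. In the other direction, Doerr [3] proved that randomized local search, the Metropolis algorithm, simulated annealing, and the (1+1) EA optimize every weakly monotone function in time $2^{O(n)}$, even under many kinds of noise. An EDA whose frequencies are confined to $[1/n,1-1/n]$ needs at most $n^n$ evaluations in expectation. Without such margins, a standard EDA may lose an allele forever.

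CEDA behaves differently. On monotone functions it always recovers its alleles, but recovery can take much longer than any of these bounds. We know of no published runtime analysis of CEDA.

## 4. CEDA AND THE EGT INFINITE POPULATION MODEL

CEDA uses $F_{g,a}$ in place of its expectation, and mixes the result of selection into the old distribution at a learning rate $\alpha\in(0,1]$. We take tournaments of size two, as in the experiments of [13]. We update all genes in parallel, start from the uniform distribution, and assume exact arithmetic.

**ALGORITHM 1:** *CEDA on bit strings*

```
x_g ← 1/2 for each gene g
for t = 0, 1, 2, ... do
  for each gene g and each allele a do
    F_{g,a} ← best fitness of N fresh individuals with g fixed to a
  for each gene g do
    s_g ← sign(F_{g,1} − F_{g,0})
    x_g ← x_g + α s_g x_g (1 − x_g)
```

The *runtime* $T$ is the index of the first generation that evaluates the optimum. Each generation costs $2nN$ evaluations.

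**DEFINITION 2.** *A block function divides the genes into consecutive blocks and returns the number of leading blocks that contain only ones. When every block has size $b$, this is LeadingOnesBlocks, written $\mathrm{LOB}_b$.*

Block functions are monotone, and $\mathrm{LOB}_b$ has width $b$.

Our analysis follows one quantity, the *noise* of a generation. This is the probability that one best-of-$N$ score is smaller than an independent copy of itself. The fitness function is deterministic, so all noise comes from the choice of collaborators.

For fixed $N$, noise and progress bound each other. On any monotone function, noise forces progress, so the total noise is $O(n/\alpha)$. On $\mathrm{LOB}_b$, progress forces noise, so solving the first half of the blocks produces noise $\Omega(n/\alpha)$. Meanwhile the genes of the second half receive only noise. When $\alpha=1$, many of their frequencies are squared $\Omega(n)$ times. If two such genes share a block, neither can show its worth until the other is sampled as a 1.

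### 4.1 Comparison and Results

Theorem 1 shows that CEDA converges almost surely to the optimum of every monotone function, for all $N$ and $\alpha$. The time bounds are collected below. They hold with probability $1-o(1)$ for fixed $b\ge2$, and $c$ denotes a positive constant.

| Function | Collaborators | Learning rate | Generations | Theorem |
|---|---|---|---|---|
| any monotone function | $N$ fixed | $\alpha=1$ | at most $2^{2^{O(n)}}$ | 1 |
| monotone, width at most $b$ | $N$ fixed | $\alpha\le1/2$ | at most $\alpha^{-1}n^{O(1)}e^{O(\alpha n)}$ | 1 |
| $\mathrm{LOB}_b$ | $N$ fixed | $n^{-2}\le\alpha\le1$ | at least $c(n/\alpha)e^{c\alpha n}$ | 2 |
| $\mathrm{LOB}_b$ | $N\le n^{O(1)}$ | $\alpha=1$ | at least $2^{2^{cn}}$ | 3(a) |
| one explicit block function | $N\le2^{cn/\log n}$ | $\alpha=1$ | at least $2^{2^{cn}}$ | 3(b) |

For fixed $N$ and $\alpha=1$, the benchmark chosen in [13] is thus a hardest monotone function for CEDA, up to the constant in the top exponent. The range of $N$ in the last row is nearly the largest possible, since $N=2^n$ finds the optimum in the first generation with high probability.

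These bounds are asymptotic, but they agree with the experiments in [13]: CEDA stalls at $\alpha=1$, and a small learning rate rescues it. For fixed $N$ and $\alpha\ge n^{-2}$, the runtime on $\mathrm{LOB}_b$ is polynomial exactly when $\alpha=O((\log n)/n)$.

For fixed $N$, moreover, every learning rate costs $\Omega(n^3)$ evaluations. For $\alpha\ge n^{-2}$ this follows by minimizing the third row over $\alpha$. For smaller $\alpha$, all frequencies stay below $3/4$ for $n^2$ generations. These generations find the optimum with probability at most $2n^3N(3/4)^{n-1}$.

The cause is that the two alleles meet *different* collaborators. Suppose instead that they share one collaborator, with $N=\alpha=1$. Then no frequency ever falls on $\mathrm{LOB}_b$. In the first block containing a frequency below $1-1/(2n)$, each gene steps up with probability at least $2^{-b}$. A gene passes that threshold after $O(\log\log n)$ steps, and once all have passed it the optimum has probability at least $1/2$. This variant needs only $O(n^2\log\log n)$ evaluations in expectation.

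## 5. CONCLUSION

The EGT model and CEDA differ only in whether a score is an expectation or a sample. On monotone functions they have the same limit. Yet at learning rate one the model approaches it in $O(\log\log n)$ generations, while CEDA can need doubly exponentially many, even with nearly exponentially many collaborators. The convergence theorem of [13] therefore cannot be strengthened to an efficiency guarantee for CEDA, even where relative overgeneralization is absent.

Several questions remain. What happens with larger tournaments, where a neutral frequency is no longer a martingale? How do a growing $N$ and a small $\alpha$ interact? Does the doubly exponential bound hold on $\mathrm{LOB}_b$ itself for all $N\le2^{cn}$?

## 6. PROOFS

**Notation.** We often omit the time argument. Probabilities within a generation are conditional on the past, and the *drift* of a process is its conditional expected increment. "With high probability" (w.h.p.) means with probability $1-o(1)$, uniformly over the permitted $N$ and $\alpha$. In the lower bounds, $n$ is a sufficiently large multiple of $b$.

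Put $u_g=\Pr(s_g=1)$, $v_g=\Pr(s_g=-1)$, and $\sigma_g=u_g-v_g$. The signs $s_g$ are conditionally independent, and $x_g$ has drift $\alpha x_g(1-x_g)\sigma_g$. Let $F$ and $F'$ be independent best-of-$N$ scores with no gene fixed. The noise and the accumulated noise are
$$d(t)=\Pr(F<F')\le\tfrac12,\qquad D(t)=\sum_{s<t}d(s).$$

Besides the Markov and Chernoff bounds, we use two standard inequalities.

- *Ville's inequality:* a nonnegative supermartingale $Z$ satisfies $\Pr(\sup_tZ_t\ge z)\le\mathrm E[Z_0]/z$.
- *The Efron–Stein inequality* [5]: the variance of a function of independent variables is at most the sum, over the variables, of its expected conditional variance given all the others.

### 6.1 Monotone Functions

**LEMMA 1.** *If $f$ is monotone, then $\sigma_g\ge0$ and $v_g\le d$ for all $g$, and*
$$d\le12N\sum_gx_g(1-x_g)\sigma_g .$$

PROOF. View $F$ as a function of an $N\times n$ matrix of independent bits. Overwriting column $g$ with zeros or with ones gives scores $F^0\le F\le F^1$, distributed as $F_{g,0}$ and $F_{g,1}$. Hence $v_g\le d$.

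The function $\varphi(w)=\mathrm E[\operatorname{sign}(w-F')]$ is nondecreasing, and $\mathrm E\varphi(F)=0$. The same comparison gives $\sigma_g\ge\mathrm E\varphi(F^1)\ge0$ and $\sigma_g\ge-\mathrm E\varphi(F^0)$. So $\Delta_g=\varphi(F^1)-\varphi(F^0)\in[0,2]$ satisfies $\mathrm E\Delta_g^2\le2\mathrm E\Delta_g\le4\sigma_g$.

Fix all columns except $g$. Then $\varphi(F)$ lies in an interval of length $\Delta_g$. It differs from the lower endpoint with probability at most $Nx_g$, and from the upper endpoint with probability at most $N(1-x_g)$. Its conditional variance is therefore at most $2Nx_g(1-x_g)\Delta_g^2$. The Efron–Stein inequality, applied to the columns, gives
$$\operatorname{Var}\varphi(F)\le8N\sum_gx_g(1-x_g)\sigma_g .$$

Let $p_1,p_2,\dots$ be the probabilities of the successive values of $F$. Cut $[-1,1]$ into consecutive intervals of lengths $2p_i$. Then $\varphi(F)$ is distributed as the midpoint of the interval containing a uniform point. Thus
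$$\operatorname{Var}\varphi(F)=\tfrac13\Big(1-\sum_ip_i^3\Big)\ge\tfrac13\Big(1-\sum_ip_i^2\Big)=\tfrac23d.\qquad\square$$

**LEMMA 2.** *If $f$ is monotone, then for each gene $g$ the process*
$$e^{-\alpha D(t)}\ln\frac1{x_g(t)}+\frac\alpha3\sum_{s<t}e^{-\alpha D(s+1)}\,u_g(s)\,\mathbf 1[x_g(s)\le\tfrac12]$$
*is a supermartingale. If $\alpha<1$, so is $x_g(t)^{-1}\exp\big(-2\alpha^2D(t)/(1-\alpha^2)\big)$.*

PROOF. A down step takes $x$ to $x(1-\alpha+\alpha x)\ge x^{1+\alpha}$, and has probability at most $d$. An up step lowers $\ln(1/x)$, and when $x\le1/2$ it does so by at least $\ln(1+\alpha/2)\ge\alpha/3$. With $1+\alpha d\le e^{\alpha d}$, this gives the first claim.

For the second, put $a=\alpha(1-x)$. Since $u_g\ge v_g$, the expected factor by which $1/x$ changes is at most
$$1+v_g\Big(\frac1{1+a}+\frac1{1-a}-2\Big)\le1+\frac{2\alpha^2d}{1-\alpha^2}.\qquad\square$$

**THEOREM 1.** *Let $f$ be monotone of width at most $b$, where $1\le b\le n$. For every $N\ge1$ and $\alpha\in(0,1]$, all frequencies of Algorithm 1 converge to 1 almost surely. With probability $1-O(1/n)$,*
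$$T\le n+\frac{96Nn}{\alpha}\Big(\frac{n+1}{\delta}\Big)^b,\qquad\text{where}\quad\frac1\delta=\min\Big\{\exp\big(n^2e^{24Nn}\big),\ n^2\exp\frac{48N\alpha n}{1-\alpha^2}\Big\}.$$
*The second term of the minimum is omitted when $\alpha=1$.*

PROOF. Let $Z=\prod_g(2-x_g)\ge1$. By conditional independence and Lemma 1, the next value of $Z$ has expectation at most $Ze^{-\alpha d/(24N)}$. Hence
$$\mathrm E\exp\big(\alpha D(\infty)/(24N)\big)\le(3/2)^n .$$
So $D(\infty)$ is finite almost surely, and is at most $24Nn/\alpha$ except with probability $(3/(2e))^n$.

The frequencies are bounded submartingales, so they converge. Their limits are positive by Lemma 2 and Ville's inequality. The noise is a continuous function of the frequencies and tends to zero, so $F$ is constant under the limit distribution. That distribution gives positive probability to the unique optimum, and must therefore be concentrated on it.

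For the time bound, apply Ville's inequality at level $n^2$ to the processes of Lemma 2. With probability $1-O(1/n)$, we have $D(\infty)\le24Nn/\alpha$ and $x_g(t)\ge\delta$ for all $g$ and $t$.

In a given generation, let $w$ be the largest value with $\Pr(F\ge w)\ge1/2$. Call the generation *good* if $w=f(1^n)$. A good generation evaluates the optimum with probability at least $1/2$, so the first $n$ good generations all miss it with probability at most $2^{-n}$.

Consider a generation that is not good and has all frequencies at least $\delta$. Map each string of fitness at least $w$ to one of fitness greater than $w$ by changing at most $b$ zeros to ones. The image is at least $\delta^b$ times as likely as the original, and has at most $(n+1)^b$ preimages. So for one sample, $\Pr(f>w)\ge\rho\Pr(f\ge w)$, where $\rho=(\delta/(n+1))^b$. Concavity of $p\mapsto1-(1-p)^N$ gives $\Pr(F>w)\ge\rho/2$. Then
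$$d\ge\Pr(F\le w)\Pr(F'>w)\ge\rho/4 .$$
There are at most $4D(\infty)/\rho$ such generations. $\square$

### 6.2 Block Functions

Let $Q_k$ be the product of the frequencies in block $k$, and let $\Gamma(p)=1-(1-p)^N$. Define
$$P_k=Q_1\cdots Q_k,\qquad G_k=\Gamma(P_k)=\Pr(F\ge k),\qquad\eta_k=(G_{k-1}-G_k)G_k,$$
with $P_0=G_0=1$. The noise of the first $a$ blocks is
$$d_a=\eta_1+\dots+\eta_a=\Pr\big(\min(F,a)<\min(F',a)\big),$$
and we put $D_a(t)=\sum_{s<t}d_a(s)$. Clearly
$$d_a\ge G_k(1-G_k)\qquad\text{for }k\le a.\tag{1}$$

For a gene $g$ in block $k$, both $F_{g,0}$ and $\min(F_{g,1},k-1)$ are distributed as $\min(F,k-1)$. Therefore
$$v_g=d_{k-1},\qquad\sigma_g=G_{k-1}\Gamma(P_k/x_g),\qquad u_g\ge\Gamma(P_k/x_g).\tag{2}$$
We have $p\le\Gamma(p)\le Np$, and $\Gamma(p)\ge\frac34Np$ when $Np\le\frac12$. It follows that
$$x_g\sigma_g\le G_{k-1}NP_k,\tag{3}$$
$$\eta_k\ge\tfrac38G_{k-1}NP_k\qquad\text{if }Q_k\le1/(2N).\tag{4}$$
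For (4), note that its hypothesis gives $G_k\le NP_k\le G_{k-1}/2$.

By (2), the first $a$ blocks evolve exactly as CEDA does on the function consisting of those blocks alone. So Section 6.1 applies to them, with $D_a$ in place of $D$. In particular, the following stopping times are almost surely finite:
$$\nu_a=\min\{t:G_a(t)>n^{-6}\},\qquad\tau(a,\Lambda)=\min\{t:t=\nu_a\text{ or }D_a(t)\ge\Lambda\}.$$
The time $\nu_a$ is nondecreasing in $a$.

We first describe a frequency that receives only noise. For $\alpha=1$ this is a lazy version of the erasure-channel process of polar coding [1]. The square-root potential and the two-stage argument below are adapted from that theory [1, 2]. A similar potential appears in [4].

**LEMMA 3.** *Let $y(0)=1/2$. At each time $t$, independently, let $y$ move up by $\alpha y(1-y)$ with probability $p_t$, move down by the same amount with probability $p_t$, and otherwise stay. Suppose that $\tau$ and the $p_t$ are deterministic and that $\sum_{t<\tau}p_t\ge\Lambda$.*

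*(a) With probability at least $1/4$, $y(\tau)\le\min\{1/2,\,2e^{-\alpha^2\Lambda/2}\}$.*

*(b) If $\alpha=1$ and $\Lambda$ exceeds an absolute constant, then with probability at least $1/8$, $\log_2(1/y(\tau))\ge2^{\Lambda/40}$.*

PROOF. A move multiplies $V=\sqrt{y(1-y)}$ by $\sqrt{A\pm B}$, where $A=1-\alpha^2y(1-y)$ and $B=\alpha(1-2y)$. The square of the average of these two factors is
$$\tfrac12\big(A+\sqrt{A^2-B^2}\big)\le A-\tfrac14B^2=1-\tfrac14\alpha^2 .$$
Hence $\mathrm EV(\tau)\le\frac12e^{-\alpha^2\Lambda/4}$, and $V(\tau)\le e^{-\alpha^2\Lambda/4}$ with probability at least $1/2$. By symmetry, this holds together with $y(\tau)\le1/2$ with probability at least $1/4$. Then $y\le2V^2$, which proves (a).

For (b), choose $t_1$ so that $\sum_{t_1\le t<\tau}p_t$ lies in $[\Lambda/20,\Lambda/20+1/2]$. By (a), $\log_2(1/y(t_1))\ge\Lambda/2$ with probability at least $1/4$. Independently, with probability at least $1/2$, the remaining steps include at most $\Lambda/4$ up steps and at least $\Lambda/40$ down steps. An up step lowers $\log_2(1/y)$ by at most 1, and a down step doubles it. Its final value is then at least $2^{\Lambda/40}(\Lambda/2-\Lambda/4)$. $\square$

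Fix an index $a$. For each gene $g$ after block $a$, define its *shadow* $y_g$ to start at $1/2$ and follow the update of Algorithm 1 with the sign
$$\operatorname{sign}\big(\min(F_{g,1},a)-\min(F_{g,0},a)\big).$$

**LEMMA 4.** *Given the whole trajectory of the first $a$ blocks, the shadows are independent copies of the process in Lemma 3 with $p_t=d_a(t)$. If $\Lambda\le n^3$, then w.h.p. every shadow equals its frequency at all times up to $\tau(a,\Lambda)$.*

PROOF. Generate all sampled bits from independent uniform variables. The trajectory of the first $a$ blocks depends only on the variables used to test their own genes. A shadow's sign depends only on the current frequencies of those blocks and on the variables used to test its own gene. This gives the first claim.

The shadow's sign differs from $s_g$ only if both scores are at least $a$. Before $\tau(a,\Lambda)$ this has probability $G_a^2\le2n^{-6}d_a$, by (1). The sum over all genes and all these generations is at most $2n^{-5}(\Lambda+1)$. $\square$

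**LEMMA 5.** *Let $Y_1,\dots,Y_q$ be nonnegative processes with $Y_k(0)\le1$, nonnegative drifts, and conditionally independent increments. Call $k$ low when $Y_k<3/2$, and let $\mu(t)$ be the sum of the drifts of the low processes. With probability at least $1-e^{-q/40}$, at least $q/10$ indices are low at every time $t$ with $\sum_{s<t}\mu(s)\le q/10$.*

PROOF. Let $Z=\prod_k(1+\min\{Y_k,3/2\})$. By Jensen's inequality and conditional independence, $Z(t)\exp(-\sum_{s<t}\mu(s))$ is a supermartingale. It starts at no more than $2^q$. At a time violating the claim, it is at least $(5/2)^{0.9q}e^{-q/10}\ge2^qe^{q/40}$. Apply Ville's inequality. $\square$

The next lemma shows that progress forces noise.

**LEMMA 6.** *Suppose that the first $r$ blocks have size $\beta$ and that $N(3/4)^{\beta r/10}\le n^{-6}$. Let $C=3$ if $(4/3)^\beta\ge2N$, and $C=N8^N$ otherwise. Then $D_r(\nu_r)>r/(20C\alpha)$ with probability at least $1-e^{-r/40}$.*

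PROOF. Let $Y_k$ be twice the mean frequency in block $k$. If $k$ is low, then $Q_k\le(3/4)^\beta$ by the inequality of arithmetic and geometric means. We claim that then $G_{k-1}NP_k\le C\eta_k$.

If $(4/3)^\beta\ge2N$, this follows from (4). Otherwise put $p=P_{k-1}$, so that $P_k\le3p/4$. Integrating $\Gamma'$ over $[3p/4,7p/8]$ gives
$$G_{k-1}-G_k\ge8^{-N}Np\ge8^{-N}G_{k-1}.$$
Since $G_k\ge P_k$, the claim follows.

By (3), $\mu(t)\le2C\alpha d_r(t)$. Now apply Lemma 5. With the stated probability, whenever $D_r(t)\le r/(20C\alpha)$ we have $G_r(t)\le N(3/4)^{\beta r/10}\le n^{-6}$, and so $t\ne\nu_r$. $\square$

From here on, $b\ge2$ is fixed and $h$ is the last block lying within the first $n/2$ genes. All blocks after $h$ have size $b$, and we call them and their genes *late*. Noise from the first $h$ blocks traps the late ones.

**LEMMA 7.** *Let $n^{-2}\le\alpha\le1$ and $N\le2^{n/10}$. Suppose that $D_h(\nu_h)\ge\gamma n/\alpha$ w.h.p., for a constant $\gamma>0$. Then each of the following holds w.h.p., for some constant $c>0$.*

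*(a) If $\alpha=1$, then $T\ge2^{2^{cn}}$.*

*(b) If $N$ is fixed, then $T\ge c(n/\alpha)e^{c\alpha n}$.*

PROOF. We may assume $\gamma\le1/20$. Put $\Lambda=\gamma n/\alpha$ and $\tau=\tau(h,\Lambda)$, and take shadows with $a=h$. W.h.p., $D_h(\tau)\ge\Lambda$ and the late frequencies equal their shadows up to time $\tau$.

We first show that $T\ge\tau$ w.h.p. For any gene $g$, let $R_g$ be the product of the shadows of all late genes other than $g$. This is a martingale starting at no more than $2^{1-n/2}$. By Ville's inequality, w.h.p. $R_g\le2^{-n/4}$ for all genes and times.

Consider a generation before $\tau$ in which these bounds hold and the shadows equal the frequencies. The test of gene $g$ finds the optimum with probability at most $N2^{-n/4}\pi_g$, where $\pi_g=P_h$ if $g$ is late and $\pi_g=P_h/x_g$ otherwise. If $g$ is late or $x_g>1/2$, then $\pi_g\le2G_h\le4d_h$ by (1). In the remaining case $\pi_g\le u_g$ by (2). Lemma 2, applied to the first $h$ blocks, now gives
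$$\mathrm E\sum_{t<\tau}\pi_g(t)\le4(\Lambda+1)+\frac3\alpha e^{\alpha(\Lambda+1)}\le7n^2e^{\gamma n+1}.$$
This bound, multiplied by $nN2^{-n/4}$, tends to zero. So $T\ge\tau$ w.h.p.

(a) Put $\zeta=2^{-2^{\Lambda/40}}$. By Lemmas 3(b) and 4, w.h.p. some late block has two genes $g,g'$ with frequencies at most $\zeta$ at time $\tau$. Condition on such a state, and let $Y=x_g+x_{g'}$. By (3), the drift of $Y$ is at most $2Nx_gx_{g'}\le NY^2$.

Put $\theta=\zeta^{2/3}$ and $T_0=\lfloor\zeta^{-1/3}\rfloor$, and stop $Y$ when it reaches $\theta$. By Markov's inequality, it does so within $T_0$ generations with probability at most
$$(2\zeta+T_0N\theta^2)/\theta\le(N+2)\zeta^{1/3}.$$
Every evaluation samples at least one of the two genes, so while $Y<\theta$ it is optimal with probability at most $\theta$. Over $T_0$ generations these probabilities sum to at most $2nN\zeta^{1/3}$. Both error terms tend to zero, so $T\ge T_0$ w.h.p.

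(b) Put $\zeta=\min\{1/2,\,2e^{-\gamma\alpha n/2}\}$. By Lemmas 3(a) and 4 and a Chernoff bound, w.h.p. there are $q=\lceil n/(64b)\rceil$ late blocks whose first two frequencies are at most $\zeta$ at time $\tau$. Condition on such a state. For each of these $q$ blocks, let $Y_k$ be the mean of the two frequencies divided by $\zeta$.

A low block has $Q_k\le9\zeta^2/4\le9/16$. The $i$th low block therefore has $P_k\le(9\zeta^2/4)^i$, and these bounds sum to at most $6\zeta^2$. By (3), $\mu(t)\le6\alpha N\zeta$. Lemma 5 shows that w.h.p. at least $q/10$ blocks are low throughout the next
$$T_0=\lfloor q/(60\alpha N\zeta)\rfloor$$
generations. While this holds, an evaluation is optimal with probability at most $(9\zeta^2/4)(9/16)^{q/10-2}$. Multiplied by $2nNT_0$, this tends to zero. So $T\ge T_0$ w.h.p. $\square$

**THEOREM 2.** *Fix $b\ge2$ and $N\ge1$. There is $c>0$ such that, for $n^{-2}\le\alpha\le1$, the runtime of Algorithm 1 on $\mathrm{LOB}_b$ is at least $c(n/\alpha)e^{c\alpha n}$ w.h.p.*

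PROOF. Lemma 6 with $r=h$ and $\beta=b$ supplies the hypothesis of Lemma 7(b). $\square$

### 6.3 Many Collaborators

For blocks of fixed size, Lemma 6 weakens as $N$ grows, because $G_k$ can jump from nearly 0 to nearly 1 in one generation and produce almost no noise. We handle this in two steps. We show that logarithmic noise is enough to cause linear noise later, and then that logarithmic noise cannot be avoided. Throughout, $\alpha=1$ and $\Lambda_0=400\log_2n$.

**LEMMA 8.** *Let $N\le2^{n/10}$. Suppose that the first $r$ blocks contain at most $n/4$ genes and that all other blocks have size $b$. If $D_r(\nu_r)\ge\Lambda_0$ w.h.p., then $D_h(\nu_h)\ge\gamma n$ w.h.p., where $\gamma>0$ depends only on $b$.*

PROOF. We establish three events, each holding w.h.p.

First, put $\tau_0=\tau(r,\Lambda_0)\le\nu_h$. Call a block $k$ with $r<k\le h$ *deep* if its first frequency is at most $2^{-n^{10}}$ at time $\tau_0$. There are at least $n/(5b)$ candidates. By Lemmas 3(b) and 4, w.h.p. at least $n/(80b)$ blocks are deep.

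Second, let $\lambda_k$ be the first time with $G_k\ge1-n^{-4}$. At that time each frequency in the first $k$ blocks is at least $P_k\ge G_k/N\ge2^{-n}$. By (2), each of these genes steps up with probability at least $G_k$. After $j$ consecutive generations in which they all do so, we have $1-G_k\le n^{-4}$ and
$$1-G_k\le1-P_k\le n\exp(-2^{j-n}).$$
The probability that one of them ever fails to step up is thus at most
$$\sum_{j\ge0}n\min\{n^{-4},\,n\exp(-2^{j-n})\}=O(n^{-2}).$$
So w.h.p. $P_k(t)\ge1/2$ for all $k$ and all $t\ge\lambda_k+2n$.

Third, let $g$ lie in a block $k\le h$. Before $\lambda_{k-1}$, (1) and (2) give $u_g\le d_h+G_{k-1}\le(1+n^4)d_h$. The expected number of up steps of $g$ before $\min\{\lambda_{k-1},\tau(h,n)\}$ is therefore $O(n^5)$. W.h.p. this number is at most $n^7$ for every such gene.

Assume all three events. We may also assume $D_h(\nu_h)<n$, so that $\tau(h,n)=\nu_h$. If $j\ge1$ of the first $h$ blocks have $Q_k\le1/(2N)$, then $G_h\le2^{-j}$. Hence all but at most $6\log_2n$ deep blocks have $Q_k>1/(2N)$ at time $\nu_h$.

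Take such a block $k$. A generation at most doubles each frequency, so there is a time $t\in[\tau_0,\nu_h)$ with
$$2^{-b}/(2N)<Q_k(t)\le1/(2N).$$
By then the first frequency of the block has risen from at most $2^{-n^{10}}$ to at least $2^{-n}$, which takes more than $n^7+2n$ up steps. The third event gives $t\ge\lambda_{k-1}+2n$, and the second gives $P_{k-1}(t)\ge1/2$. By (4), $\eta_k(t)\ge2^{-b-5}$. Summing over these blocks,
$$D_h(\nu_h)\ge2^{-b-5}\big(n/(80b)-6\log_2n\big).\qquad\square$$

**LEMMA 9.** *Fix an integer $K\ge1$, and let $N\le n^K$. On $\mathrm{LOB}_b$, with $r=\lfloor n/(4b)\rfloor$, we have $D_r(\nu_r)\ge\Lambda_0$ w.h.p.*

PROOF. Put $W=\lceil n^{1/4}\rceil$. For each multiple $a\ge0$ of $W$ with $a+W\le r$, consider the generations $t<\tau(r,\Lambda_0)$ with $\nu_a\le t<\nu_{a+W}$. These $\Omega(n^{3/4})$ sets are disjoint, and $d_r$ sums to at most $\Lambda_0+1$ over their union. So we can fix an $a$ whose set $I$ satisfies
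$$\mathrm E\sum_{t\in I}d_r(t)=O(n^{-3/4}\log n).\tag{5}$$
Whether $t\in I$ is determined at the start of generation $t$.

Call blocks $a+1,\dots,a+W$ the *segment*. Call an index $k$ *open* when $G_k\ge1/2$, and *closed* otherwise. By (5) and Markov's inequality, the following three properties hold w.h.p.

1. *$d_r(t)<n^{-1/2}$ for all $t\in I$.*
2. *During $I$, no gene of the segment steps down, and no gene in a block $k$ of the segment moves while $k-1$ is closed.* By (1) and (2), each of the $bW$ genes violates this with probability at most $4d_r$ per generation.
3. *The decreases of $\log_2P_a$, over the generations of $I$ in which $a$ is open, total at most 1.* In such a generation $P_a\ge1/(2N)$. A down step squares a frequency, so the expected decrease is at most $d_r\log_2(2N)$.

Next, call a block of the segment *heavy* if $Q_k<n^{-1/4}$ at time $\tau(a,\Lambda_0)$. Put $M=4(K+7)$ and $J=(3K+2)M$. We claim that w.h.p. the segment contains, at that time, one of the following:

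- (A) consecutive blocks, none heavy, whose values $Q_k$ have product at most $n^{-K-7}$;
- (B) $J$ consecutive heavy blocks.

By Lemma 4 it suffices to check this for the shadows, given the trajectory of the first $a$ blocks. The blocks are then independent, and each is heavy with the same probability $p$. If $p\ge(\log n)^{-2}$, then w.h.p. one of $\lfloor W/J\rfloor$ disjoint groups gives (B). Otherwise, w.h.p. none of the first $\lceil(K+8)\log_2n\rceil$ blocks is heavy. Their product has mean at most $n^{-K-8}$, so Markov's inequality gives (A).

Assume properties 1–3 and one of (A) and (B), and suppose that $D_r(\nu_r)<\Lambda_0$. We derive a contradiction. We now have $\tau(a,\Lambda_0)=\nu_a$ and $I=[\nu_a,\nu_{a+W})$. By property 1 and (1), for $t\in I$ and $k\le r$,
$$k\text{ open}\ \Rightarrow\ NP_k\ge\tfrac12,\qquad k\text{ closed}\ \Rightarrow\ NP_k<3n^{-1/2}.\tag{6}$$

We need one observation. Suppose that blocks $j+1,\dots,j'$ of the segment have product at most $n^{-K-7}$ at time $\nu_a$. At time $\nu_{a+W}$ their product is at least $P_{a+W}>n^{-K-6}$, so one of their genes moves during $I$. By property 2, $j$ is open at some time in $I$. At the first such time these blocks are still unchanged, and so $j'$ is closed.

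In case (A), the observation yields a time at which some block $k$ of the run is unchanged, $k-1$ is open, and $k$ is closed. By (6), $Q_k<6n^{-1/2}$. So block $k$ is heavy, a contradiction.

In case (B), let the run consist of blocks $j+1,\dots,j+J$. Any $M$ heavy blocks have product below $n^{-K-7}$. For $0\le i\le3K+1$, let $t_i$ be the first time in $I$ at which $j+iM$ is open. By the observation, these times exist and increase strictly.

For $i\ge1$, (6) shows that $P_{j+iM}$ grows by a factor greater than $\sqrt n/6$ between times $t_i-1$ and $t_i$. The genes of the run account for a factor of at most $2^{bJ}$, a constant. So $P_j$ grows by a factor of at least $n^{1/3}$ in each of these $3K+1$ generations.

The index $a$ is open at time $t_0$. By property 3 and (6), it stays open for the rest of $I$. By properties 2 and 3, all decreases of $P_j$ from $t_0$ on amount to a factor of at most 2. Since $P_j(t_0)\ge1/(2N)$, we get
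$$P_j(t_{3K+1})\ge n^{K+1/3}/(4N)>1,$$
again a contradiction. $\square$

**THEOREM 3.** *Fix $b\ge2$ and let $\alpha=1$. There is $c>0$ such that the runtime of Algorithm 1 is at least $2^{2^{cn}}$ w.h.p. in each of the following cases.*

*(a) The function is $\mathrm{LOB}_b$, and $N\le n^K$ for a fixed $K$.*

*(b) The function is the block function whose first $r=\lceil24000\log_2n\rceil$ blocks have size $\beta=b\lfloor n/(4rb)\rfloor$ and whose other blocks have size $b$, and*
$$N\le\tfrac12(4/3)^\beta=2^{\Theta(n/\log n)}.$$

PROOF. In case (a), Lemma 9 gives the hypothesis of Lemma 8. In case (b), we have $N(3/4)^{\beta r/10}\le2^{-r/10}\le n^{-6}$. So Lemma 6 applies with $C=3$, and gives $D_r(\nu_r)>r/60\ge\Lambda_0$ w.h.p. In both cases Lemma 8 yields $D_h(\nu_h)\ge\gamma n$ w.h.p., and Lemma 7(a) completes the proof. $\square$
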